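# An Exact Critic Can Be a Black Box in Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic is expected to make policy search cheaper than black-box optimization. Augmented Bayesian Search builds on this expectation: it executes only deterministic linear policies, and justifies its critic-based prior by a residual bound for Lipschitz MDPs. We show that the Lipschitz assumptions cannot guarantee any such gain. We construct families of Lipschitz MDPs in which the trajectory of a policy and its exact action-value function, on all states and actions, are determined by the policy and its return. The return can range, up to scale, over a bounded subset of any finite-dimensional space of Lipschitz functions. For constant policies, the construction takes three steps and the scale is dimension-free. For all norm-bounded linear policies with scalar actions, the horizon grows linearly with the dimension, and the scale is inverse polynomial for suitable constants with a discount close to one. On such families, finding a well-aligned ascent direction takes linearly many exact evaluations in the dimension. Global optimization can take exponentially many, although one episode with action noise identifies the MDP. We also find the optimal constant in the residual bound, which corrects the published one.

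## 1 Introduction

Direct policy search treats the return as a black-box function of the policy parameters (Mania et al., 2018; Müller et al., 2021; Nguyen et al., 2022). It needs no action noise, which suits physical systems. Its drawback is that each rollout yields one number, so the cost of estimating a gradient grows with the number of parameters.

A critic appears to remove this drawback. In a smooth MDP, the action-value function and the state distribution of one policy determine the whole gradient (Silver et al., 2014). Kallel et al. (2024) bring this information into Bayesian Optimization (BO) through an *advantage mean function*, the core of their Augmented Bayesian Search (ABS). They bound its error in Lipschitz MDPs, interpret it as a first-order expansion of the return, and develop ensembles to improve the critic.

In this paper, we ask how much a method of this kind can gain under the same assumptions if its critic is perfect. After each rollout, we give the learner the exact action-value function of the executed policy, including at states that were never visited, and let it use this information in any way. In the worst case it gains nothing: all of this information can be computed from the return.

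Our main contribution is the construction of such MDPs, for constant policies and for all norm-bounded linear policies with scalar actions (Theorem 4.2). It transfers black-box lower bounds to policy search with an exact critic, with no loss in the number of queries. The return is rescaled by an explicit factor, which for linear policies decreases with the dimension. We deduce a tight linear lower bound for finding an ascent direction, and an exponential separation from exploration with action noise. As a complement, we determine the exact worst-case error of the advantage mean function (Theorem 3.1).

## 2 Preliminaries

### 2.1 Lipschitz MDPs and the Advantage Mean Function

An MDP has a bounded state space $\mathcal S\subset\mathbb R^m$, an action space $\mathcal A\subseteq\mathbb R^d$, dynamics $p$, a reward $r$, an initial distribution $\iota$ and a discount $\gamma\in(0,1)$. For a deterministic policy $\pi$, let $\iota_t^\pi$ be the law of the state at time $t$, and let $d^\pi\triangleq\sum_t\gamma^t\iota_t^\pi$. We write $J(\pi)$ for the return, and $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions. Norms are Euclidean, and $B^n$ is the closed unit ball of $\mathbb R^n$.

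**Assumption 2.1.** The MDP is $(L_r,L_p)$-Lipschitz: for all $s,s',a,a'$,
$$|r(s,a)-r(s',a')|\le L_r(\|s-s'\|+\|a-a'\|),$$
$$W\big(p(\cdot|s,a),p(\cdot|s',a')\big)\le L_p(\|s-s'\|+\|a-a'\|).$$

Our results hold whether $W$ is the Wasserstein distance $W_1$ or $W_2$. For any map of two arguments, Lipschitz constants refer to the sum of the two distances.

Given a central policy $\pi_\theta$, the advantage mean function with an exact critic is
$$\widehat m(x)\triangleq J(\pi_\theta)+\big\langle d^{\pi_\theta},A^{\pi_\theta}(\cdot,\pi_x(\cdot))\big\rangle .$$
By the performance difference lemma (Kakade & Langford, 2002), its error is the **residual**
$$J(\pi_x)-\widehat m(x)=\big\langle d^{\pi_x}-d^{\pi_\theta},A^{\pi_\theta}(\cdot,\pi_x(\cdot))\big\rangle. \tag{1}$$

### 2.2 Policy Search with Exact Evaluations

Fix a policy class $\Pi$. An **exact evaluation** of $\pi\in\Pi$ in an MDP $M$ returns
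$$\mathcal O_M(\pi)\triangleq\big(J(\pi),\ (\iota_t^\pi)_{t\ge0},\ Q^\pi\big),$$
where $Q^\pi$ is given on all of $\mathcal S\times\mathcal A$. We call an MDP deterministic if its dynamics and initial state are. In that case $\mathcal O_M(\pi)$ contains the trajectory, and the Bellman equation gives the rewards along it. It therefore includes everything that ABS observes.

A **learner** knows a family of MDPs that contains $M$. It may choose its queries in $\Pi$ adaptively and at random, with unlimited computation.

**Definition 2.2.** A family of MDPs that differ only in their dynamics is **opaque** for $\Pi$ if there is one map $\Phi$ such that
$$\mathcal O_M(\pi)=\Phi\big(\pi,J_M(\pi)\big)\qquad\text{for every }M\text{ in the family and every }\pi\in\Pi .$$

On an opaque family, every learner can be simulated, query for query, by one that sees only returns. Under any prior on the family, the posterior given exact evaluations equals the posterior given returns.

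## 3 On the Accuracy of the Advantage Mean Function

We first determine how far the residual bound itself can be improved. Let $\lambda\triangleq L_p(1+L_\pi)$.

**Theorem 3.1.** *Let $L_r,L_p>0$, $L_\pi\ge0$ and $\gamma\lambda<1$. In an $(L_r,L_p)$-Lipschitz MDP, any two deterministic $L_\pi$-Lipschitz policies satisfy*
$$|J(\pi_x)-\widehat m(x)|\le C^\star\sup_s\|\pi_x(s)-\pi_\theta(s)\|,\qquad C^\star\triangleq\frac{2\gamma\min\{1,\lambda\}\,L_r}{(1-\gamma)(1-\gamma\lambda)} .$$
*For every such choice of parameters, no smaller constant is valid, even for deterministic MDPs and affine policies.*

Theorem 3.3 of Kallel et al. (2024) states this bound with the constant $2\gamma L_\pi L_r(1+L_\pi)/(1-\gamma\lambda)^2$. That constant vanishes as $L_\pi\to0$ while $C^\star$ does not, so the published statement fails for small $L_\pi$. Its proof uses $L_\pi$ at a step where the sensitivity $L_p$ of the dynamics is needed. On the other hand, the double pole at $\gamma\lambda=1$ can be reduced to a simple one.

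For comparison, the constant mean $J(\pi_\theta)$ satisfies the same inequality with constant $L_r/((1-\gamma)(1-\gamma\lambda))$ (Maran et al., 2023). The advantage mean thus has the larger worst-case error whenever $\gamma\min\{1,\lambda\}>1/2$. This leaves open whether some other use of the critic always helps, which is the question we turn to next.

## 4 Critics That Reveal Only the Return

### 4.1 Opaque Families with a Prescribed Return

We start from a class of objectives on $B^n$.

**Assumption 4.1.** The objectives $f_v:B^n\to[-1,1]$ are indexed by $v\in\mathcal V\subseteq B^k$. Each $f_v$ is $1$-Lipschitz, and each difference $f_v-f_w$ is $\|v-w\|$-Lipschitz.

The linear functions $f_v=\langle v,\cdot\rangle$ qualify with $k=n$. After rescaling, so does every bounded subset of a $k$-dimensional space of Lipschitz functions.

Fix any $\gamma\in(0,1)$ and $L_r,L_p,L_\pi>0$. In particular, these may satisfy $\gamma\lambda<1$. Put $\ell\triangleq\min\{1,L_p\}$ and $\beta\triangleq\min\{1,L_\pi\}$. We consider two settings, in which each policy has an associated vector $\theta\in B^n$.

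- **Setting A (constant policies).** Here $m=n+k+2$ and $\mathcal A=B^n$. The class $\Pi$ consists of the policies $\pi\equiv\theta$. We set $H=3$.
- **Setting B (linear policies).** Here $m=3n+k+2$ and $\mathcal A=\mathbb R$. The class $\Pi$ consists of all policies $\pi(s)=\langle K,s\rangle$ with $\|K\|\le L_\pi$, and $\theta\triangleq(K_2,\dots,K_{n+1})/L_\pi$. We set $H=6n$.

**Theorem 4.2.** *Under Assumption 4.1, in each setting there are a scale $\kappa>0$ and deterministic $(L_r,L_p)$-Lipschitz MDPs $(M_v)_{v\in\mathcal V}$, with states of norm at most $4$ and no reward after $H$ steps, such that:*

1. *Every $\pi\in\Pi$ has return $\kappa f_v(\theta)$ in $M_v$. No policy of any kind has return above $\kappa\max f_v$.*
2. *The family is opaque for $\Pi$.*
3. *For every $\pi\in\Pi$, we have $A^\pi(s,\cdot)\equiv0$ at every state $s$ that $\pi$ visits.*
4. *If the level sets of $f_v$ have measure zero, one episode with independent actions, uniform on any sufficiently small ball around $0$, determines $v$ almost surely.*

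*In Setting A, $\kappa=L_r(\gamma\ell)^2/320$. In Setting B, $\kappa\ge cL_r(\gamma\ell)^{6n}\beta^5n^{-10}$ for a universal $c>0$.*

For example, take $L_p=1$ and $L_\pi=1-\gamma=1/(2n)$ in Setting B. Then $\gamma\lambda<1$ and $\kappa=\Omega(L_rn^{-15})$.

By part 3, the advantage mean function is the constant $J(\pi_\theta)$ at every central point, whatever the objective. The deterministic policy gradient formula is well defined and equals zero, even when the return is a nonzero linear function. The scores that Kallel et al. (2024) use to assess critics also come apart. On any dataset with nonconstant returns, the exact critic has validation score $1$ by the performance difference lemma, while its test score is at most $0$ because $\widehat m$ is constant.

### 4.2 A Three-Stage Construction

A reward that evaluates $f_v$ at the last step would be displayed in full by the critic. Moving $f_v$ into the dynamics is not enough, since the critic then displays it one step earlier. We therefore make later steps cancel the effect of a deviation. This requires storing $v$ in the state, and we do so only in states that no policy in $\Pi$ visits.

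Let $\sigma(y,\tau)\triangleq\operatorname{sign}(y)\max\{|y|-\tau,0\}$ be the soft threshold, which is $1$-Lipschitz in each argument. Stage $i\in\{0,1,2\}$ holds a **memory** $z\in\mathcal Z_i$, receives an **input** $u\in B^n$ and pays $R_i(z,u)$. For $i\le1$, it passes the memory $G_i(z,u)$ to the next stage. The memory sets, padded with zeros to lie in $\mathbb R^{n+k+1}$, are
$$\mathcal Z_0=\{0\},\qquad\mathcal Z_1=[-1,1],\qquad\mathcal Z_2=\{(b,\rho,\rho w):b\in B^n,\ |\rho|\le2,\ w\in\mathcal V\}.$$
The updates are
$$G_0(0,u)=f_v(u),\qquad G_1(y,u)=(u,\rho,\rho v)\quad\text{with }\rho=f_v(u)-y .$$
The payoffs are $R_0=0$, $R_1(y,u)=y$ and
$$R_2\big((b,\rho,\rho w),u\big)=\sigma\big(\rho+f_w(u)-f_w(b),\ 2\|u-b\|\big). \tag{2}$$
The true index $v$ enters only through the updates. The payoff $R_2$ uses whichever index $w$ it finds in the memory.

Let $q_i^\theta(z,u)$ be the total payoff from stage $i$ onward when its input is $u$ and all later inputs are $\theta$.

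**Lemma 4.3.** *Under Assumption 4.1, the following hold.*

*(a) The payoff $R_2$ is well defined. All memories have norm at most $3$, all payoffs lie in $[-2,2]$, and all maps $G_i,R_i$ are $4$-Lipschitz.*

*(b) The functions $q_i^\theta$ depend on $v$ only through $f_v(\theta)$:*
$$q_0^\theta(0,u)=f_v(\theta),\qquad q_1^\theta(y,u)=y+\sigma\big(f_v(\theta)-y,\,2\|\theta-u\|\big),\qquad q_2^\theta=R_2 .$$

*(c) If all inputs equal $\theta$, the memories are $0$, $f_v(\theta)$ and $(\theta,0,0)$. At each of them, $q_i^\theta(z,\cdot)$ is constant.*

*(d) No sequence of inputs earns more than $\max f_v$.*

In Setting A, the actions serve directly as inputs. Setting B needs a second idea, because a linear policy reacts to the memory and could thereby produce unequal inputs. We read each coordinate of $\theta$ as the difference of the responses to two states that hold the same memory. The first response must be remembered without disturbing the second. We store it in the *scale* of the state, whose effect on a linear policy can be divided out exactly.

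### 4.3 Lower Bounds for Policy Search

Our first consequence concerns the task that local BO solves at each iteration.

**Corollary 4.4.** *Let $f_v=\langle v,\cdot\rangle$, with $v$ uniform on the unit sphere. In either setting, suppose a learner makes $T<n$ exact evaluations and outputs a direction $\widehat g\neq0$ in parameter space and a policy $\widehat\pi\in\Pi$. Then*
$$\mathbb E\big[\cos\angle(\widehat g,\nabla J)\big]\le\sqrt{T/n},\qquad\mathbb E\big[J(\widehat\pi)\big]\le\sqrt{T/n}\;\max_\pi J(\pi).$$

In Setting B the policy has $m=4n+2$ parameters, so an expected cosine of $1/2$ requires $(m-2)/16$ exact evaluations. This order is tight, since $n$ returns determine $v$.

The second consequence measures the cost of forgoing action noise.

**Corollary 4.5.** *In either setting, there is a finite family as in Theorem 4.2, with $k=n$, that has the following properties. For uniform $v$, a learner making $T$ exact evaluations outputs a policy in $\Pi$ with at least half the optimal return with probability at most $(T+1)2^{-n}$. One episode with arbitrarily small action noise, and no critic, determines an optimal policy almost surely.*

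### 4.4 Arbitrary Objectives and Smooth MDPs

The finite-dimensional index in Assumption 4.1 serves to keep the state space Euclidean. Lipschitz MDPs are also defined on general metric spaces (Rachelson & Lagoudakis, 2010), where we can do without it.

**Proposition 4.6.** *If $\mathcal S$ may be a compact subset of a Banach space, then parts 1–3 of Theorem 4.2 hold for constant policies, with $H$ and $\kappa$ as in Setting A, for the class of all $1$-Lipschitz functions $B^n\to[-1,1]$.*

Every exact-value lower bound for this class then holds with an exact critic. For instance, Zhang et al. (2026) prove that for large $n$, randomized algorithms need $\Omega(n^2/\log n)$ values to minimize a convex function on $B^n$ to accuracy $n^{-1/2}$ with probability $1/2$. Their hard functions are $2$-Lipschitz and vanish at the origin. Multiplying them by $-1/2$ shows that, in the setting of Proposition 4.6, maximizing a concave return to accuracy $\kappa/(2\sqrt n)$ takes $\Omega(n^2/\log n)$ exact evaluations.

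With an exact critic, nonsmoothness is necessary for Corollary 4.4, since the chain rule would otherwise reveal the gradient. Any positive critic error removes this need.

**Proposition 4.7.** *In Setting A with linear objectives, for every $\varepsilon>0$, the MDPs can be modified so that the reward and dynamics are restrictions of $C^\infty$ maps. They remain $(L_r,L_p)$-Lipschitz, and the returns and trajectories of $\Pi$ are unchanged. Corollary 4.4, with the maximum taken over $\Pi$, holds for an oracle that gives exact returns, exact trajectories and a suitable critic with uniform error at most $\varepsilon$.*

The bounds on the second derivatives in this proposition depend on $\varepsilon$.

## 5 Related Work

For **Lipschitz MDPs**, Rachelson & Lagoudakis (2010) bound the Lipschitz constant of $Q^\pi$. Maran et al. (2023) derive performance difference bounds and study their tightness. Saleh et al. (2022) control the residual (1) when $\nabla_sQ^\pi$ is Lipschitz in the action, and Kallel et al. (2024) adapt their argument to Assumption 2.1. Theorem 3.1 gives the optimal constant for that last setting. For the **deterministic policy gradient**, Cai et al. (2018) and Wang et al. (2023) show that the gradient can fail to exist under expanding dynamics. In our examples the dynamics may contract and the return may be linear.

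Among **lower bounds for policy optimization**, Paczolay et al. (2026) embed hard stochastic optimization problems in a model that hides states and actions and allows rewards to depend on the policy parameters. Our embedding uses ordinary MDPs with visible trajectories and a known reward. Krishnamurthy et al. (2025) prove exponential bounds with simulator or reset access, and Zanette (2021) does so for batch data. Neither model supplies the value functions of the queried policies. We know of no earlier reduction from black-box optimization to policy search that supplies the complete exact critic.

On **deterministic exploration**, Vemula et al. (2019) compare upper bounds for exploring in parameter space and in action space. Huang et al. (2022) show that deterministic policies can increase the number of deployments needed in linear MDPs by a factor of the feature dimension. The separation in Corollary 4.5 concerns fixed classes of deterministic policies, and is exponential even though only those policies receive a critic.

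Two ideas are borrowed from elsewhere. Definition 2.2 follows the simulation principle of zero-knowledge proofs (Goldwasser et al., 1989). The cancellation in Lemma 4.3(b) is akin to the telescoping in potential-based reward shaping (Ng et al., 1999).

## 6 Conclusion and Discussion

We have shown that Lipschitz continuity, even with $\gamma\lambda<1$, does not make a critic informative about constant or norm-bounded linear policies. On our families, no mean function, kernel or critic ensemble can save a query over the best black-box learner. A general guarantee for methods such as ABS must therefore rest on further structure, such as smoothness combined with a sufficiently accurate critic, or on executing policies outside the class.

These are worst-case results for designed MDPs, and they do not contradict the gains of ABS on locomotion tasks. In Setting B, the horizon grows with $n$, and our scale $\kappa$ is exponentially small in $n$ if the discount is held fixed. We also leave open whether linear policies with $d$-dimensional actions can require on the order of $md$ exact evaluations to find an ascent direction.

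## A Proofs

When two arguments of a map are compared, $\Delta$ denotes the difference of the corresponding quantities. A superscript $+$ denotes the value after one transition.

### A.1 Proof of Theorem 3.1

Let $\epsilon=\sup_s\|\pi_x(s)-\pi_\theta(s)\|$ and $L_Q=L_r/(1-\gamma\lambda)$. Since $\gamma\lambda<1$, the function $Q^{\pi_\theta}$ is $L_Q$-Lipschitz (Rachelson & Lagoudakis, 2010). Hence $V\triangleq V^{\pi_\theta}$ is $L_Q(1+L_\pi)$-Lipschitz. Write $r_x=r(\cdot,\pi_x(\cdot))$ and let $P_x$ be the transition operator of $\pi_x$. Define $r_\theta$ and $P_\theta$ likewise.

**Step 1: A first bound.** We have $|A^{\pi_\theta}(s,\pi_x(s))|\le L_Q\epsilon$, and the terms at time $0$ in (1) cancel. The residual is therefore at most $2\gamma L_Q\epsilon/(1-\gamma)$ in absolute value.

**Step 2: Gaining the factor $\lambda$.** Since $A^{\pi_\theta}(\cdot,\pi_x(\cdot))=r_x-r_\theta+\gamma(P_x-P_\theta)V$,
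$$J(\pi_x)-\widehat m(x)=\langle d^{\pi_x}-d^{\pi_\theta},r_x\rangle-\gamma\langle d^{\pi_\theta},(P_x-P_\theta)V\rangle. \tag{3}$$
If $g$ is $1$-Lipschitz, then $P_xg$ is $\lambda$-Lipschitz and $|P_xg-P_\theta g|\le L_p\epsilon$. By Kantorovich–Rubinstein duality, the distances $e_t=W_1(\iota_t^{\pi_x},\iota_t^{\pi_\theta})$ satisfy $e_0=0$ and $e_{t+1}\le\lambda e_t+L_p\epsilon$. Thus
$$\sum_t\gamma^te_t\le\frac{\gamma L_p\epsilon}{(1-\gamma)(1-\gamma\lambda)} .$$
As $r_x$ is $L_r(1+L_\pi)$-Lipschitz, the first term of (3) is at most $\gamma\lambda L_Q\epsilon/(1-\gamma)$ in absolute value. The second obeys the same bound, because $|(P_x-P_\theta)V|\le\lambda L_Q\epsilon$. Together with Step 1, this proves the inequality.

**Step 3: A matching MDP.** Fix $N\geq 1$ and $\epsilon>0$. Let
$$Z_t=\epsilon\sum_{i=0}^t\lambda^i,\qquad w_t=\epsilon\max\{1,\lambda^t\},\qquad\nu=\min\{L_p,1/2\},\qquad c_t=c_0\nu^t,$$
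where $c_0$ is so large that $c_N-c_{N+1}\ge2Z_N$. The states are the pairs $(y,c_t)$ with $y\in[0,L_pZ_N]$ and $t\geq0$, and the initial state is $(0,c_0)$. Given an action $a\in\mathbb R$, let $z$ be $y+a$ clipped to $[0,Z_N]$. The next state is $(L_pz,\nu c_t)$. The reward is $L_r(|z-w_t|-w_t)$ for $t\le N$ and zero afterwards.

The dynamics are $L_p$-Lipschitz, since
$$\|\Delta s^+\|\le L_p\sqrt{(|\Delta y|+|\Delta a|)^2+|\Delta c|^2}\le L_p(\|\Delta s\|+|\Delta a|).$$
The reward is $L_r$-Lipschitz for fixed $t$. It is bounded by $L_rZ_N$ in absolute value, so the choice of $c_0$ handles pairs with different $t$.

**Step 4: Its residual.** Take $\pi_\theta=L_\pi y$ and $\pi_x=L_\pi y+\epsilon$. Under $\pi_\theta$ we always have $z=0$ and zero reward. Under $\pi_x$ we have $z=Z_t\ge w_t$ at each time $t\le N$, so
$$J(\pi_x)=L_r\sum_{t\le N}\gamma^t(Z_t-2w_t).$$
A single deviation from $\pi_\theta$ to $\pi_x$ at time $j$ gives $z=\epsilon\lambda^{t-j}\le w_t$, and hence reward $-L_r\epsilon\lambda^{t-j}$, at times $j\le t\le N$. Summing over $j$ gives $\widehat m(x)=-L_r\sum_{t\le N}\gamma^tZ_t$. The residual is $2L_r\sum_{t\le N}\gamma^t(Z_t-w_t)$. As $N\to\infty$, it tends to
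$$2L_r\epsilon\left(\frac1{(1-\gamma)(1-\gamma\lambda)}-\frac1{1-\gamma\max\{1,\lambda\}}\right)=C^\star\epsilon .\qquad\square$$

### A.2 Proof of Lemma 4.3

**Part (a).** Since $f_w$ is $1$-Lipschitz, the right side of (2) has absolute value at most
$$\max\{|\rho|-\|u-b\|,\,0\}. \tag{4}$$
If $\rho\ne0$, the memory determines $w$. If $\rho=0$, the value is zero for every $w$. So $R_2$ is well defined and bounded by $2$.

Compare the arguments $((b,\rho,\rho w),u)$ and $((b',\rho',\rho'w'),u')$. First replace $w$ by $w'$, keeping $b,\rho,u$ fixed. If $\|u-b\|\ge|\rho|$, both values vanish by (4). Otherwise, by Assumption 4.1, the value changes by at most
$$\|w-w'\|\,\|u-b\|\le|\rho|\,\|w-w'\|\le\|\rho w-\rho'w'\|+|\rho-\rho'| .$$
Next change $b,\rho,u$ with $w'$ fixed. This costs at most $3\|\Delta b\|+|\Delta\rho|+3\|\Delta u\|$. By Cauchy–Schwarz, the total is at most $\sqrt{14}\,\|\Delta z\|+3\|\Delta u\|$, so $R_2$ is $4$-Lipschitz.

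For $G_1$, we have $\|\Delta G_1\|\le\|\Delta u\|+\sqrt2\,(\|\Delta u\|+|\Delta y|)$. The other maps are $1$-Lipschitz. Memories have norm at most $\sqrt{1+4+4}=3$.

**Part (b).** Substitute $G_1(y,u)$ into (2), with input $\theta$. The first argument of $\sigma$ becomes
$$\big(f_v(u)-y\big)+f_v(\theta)-f_v(u)=f_v(\theta)-y .$$
This gives $q_1^\theta$. In particular $q_1^\theta(y,\theta)=f_v(\theta)$ for every $y$, which gives $q_0^\theta$.

**Part (c).** With constant input $\theta$, we get $y=f_v(\theta)$ and $\rho=0$. By (b) and (4), the three functions $q_i^\theta(z,\cdot)$ are the constants $f_v(\theta)$, $f_v(\theta)$ and $0$.

**Part (d).** Inputs $u^0,u^1,u^2$ earn $q_1^{u^2}(f_v(u^0),u^1)$. By (b), this lies between $f_v(u^0)$ and $f_v(u^2)$. $\square$

### A.3 Proof of Theorem 4.2 in Setting A

**Step 1: The MDP.** Let $\mu=\ell/8$. The states are $\mu^i(1,z)$ for $i\in\{0,1,2\}$ and $z\in\mathcal Z_i$, together with an absorbing state $0$ of zero reward. The initial state is $(1,0)$. At $\mu^i(1,z)$, action $a$ earns $\kappa\gamma^{-i}R_i(z,a)$. It leads to $\mu^{i+1}(1,G_i(z,a))$ if $i\le1$, and to $0$ if $i=2$. Only the dynamics depend on $v$.

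**Step 2: Lipschitz constants.** Within a stage, Lemma 4.3(a) gives the constants $4\mu$ for the dynamics and $4\kappa(\gamma\mu)^{-2}$ for the reward.

For states in different stages, counting $0$ as stage $3$, let $i$ be the earlier stage. Then
$$\|\Delta s\|\ge\tfrac78\mu^i,\qquad\|\Delta s^+\|\le2\sqrt{10}\,\mu^{i+1}\le7\mu^{i+1},\qquad|\Delta r|\le4\kappa\gamma^{-2}.$$
In all cases the constants are at most $8\mu\le L_p$ and $5\kappa(\gamma\mu)^{-2}=L_r$.

**Step 3: The four properties.** For $\pi\equiv\theta$,
$$Q^\pi\big(\mu^i(1,z),a\big)=\kappa\gamma^{-i}q_i^\theta(z,a),\qquad Q^\pi(0,a)=0 .$$
Lemma 4.3(b) and (d) give part 1. By (b) and (c), both $Q^\pi$ and the trajectory are fixed functions of $(\theta,f_v(\theta))$, which is part 2. Part 3 follows from (c).

For part 4, the first two inputs have a joint density, so $\rho=f_v(u^1)-f_v(u^0)\ne0$ almost surely. The observed memory $(u^1,\rho,\rho v)$ then determines $v$. $\square$

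### A.4 Proof of Theorem 4.2 in Setting B

Set
$$\delta=\frac1{2n},\qquad\mu=\ell(1-\delta),\qquad\eta=\frac{\beta\delta^2}{50},\qquad\kappa=\frac{L_r(\gamma\mu)^{6n}\eta^5}{13}.$$
Since $(1-\delta)^{6n}\ge1/64$, the scale $\kappa$ has the stated size. Note that $\eta\le\eta/\beta\le\delta/100$ and $\mu(1+\delta)\le L_p$.

**Step 1: States.** Write each time $0\le t<6n$ as $t=2(ni+j-1)+\chi$, with stage $i\in\{0,1,2\}$, coordinate $j\in\{1,\dots,n\}$ and parity $\chi\in\{0,1\}$. A configuration at time $t$ consists of a register $h\in[-1,1]$, a buffer $u\in[-1,1]^n$ and a memory $z\in\mathcal Z_i$. Its state is
$$s=\mu^t(1+\eta h)\,(1,\omega),\qquad\omega=\big(\eta\chi\mathbf e_j,\ \eta^3u,\ \eta^{3+i}z\big)\in\mathbb R^{m-1},$$
where $\mathbf e_j$ is the $j$-th basis vector of $\mathbb R^n$. At each time $t\ge6n$ there is a single state, with $h=0$ and $\omega=0$. The initial state is $(1,0)$.

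We have $\|\omega\|\le\eta+\eta^3(\sqrt n+3)\le2\eta$. With $\xi=(\eta h,\omega)$,
$$\mu^{-t}s=(1,0)+\xi+(0,\eta h\omega).$$
The last term has norm at most $2\eta^2$ and is $3\eta$-Lipschitz in $\xi$. Hence
$$\|s-\mu^t(1,0)\|\le4\eta\mu^t, \tag{5}$$
and any two states at the same time satisfy
$$(1-3\eta)\mu^t\|\Delta\xi\|\le\|\Delta s\|\le(1+3\eta)\mu^t\|\Delta\xi\|. \tag{6}$$
For states at times $t<t'$, put $E=\mu^t-\mu^{t'}\ge\delta\mu^t$. Then $8\eta\mu^t\le0.16\,\delta E$, and (5) gives
$$(1-0.16\,\delta)E\le\|\Delta s\|\le(1+0.16\,\delta)E. \tag{7}$$
By (6) and (7), a state determines its time and configuration.

**Step 2: Dynamics and rewards.** Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and let $P$ be the projection onto $B^n$. An action $a$ is first normalized to
$$\alpha=\operatorname{clip}\left(\frac a{2L_\pi\mu^t(1+\eta h)}\right).$$
Time advances by one at each step. For $t<6n$, the configuration changes as follows.

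- If $\chi=0$, set $h^+=\alpha$.
- If $\chi=1$, set $u_j^+=\operatorname{clip}\big(2(\alpha-h)/\eta\big)$ and $h^+=0$.
- If $\chi=1$ and $j=n$, also pay the reward $\kappa\gamma^{-t}R_i(z,Pu^+)$. Then set $z^+=G_i(z,Pu^+)$ if $i\le1$, and move to the unique state at time $6n$ if $i=2$.

All other entries are kept, and all other rewards are zero. The index $v$ is used only in the updates $G_i$.

**Step 3: Every policy in $\Pi$ supplies the input $\theta$.** Under $\pi(s)=\langle K,s\rangle$, the scale of the state cancels:
$$\alpha=\frac{\langle K,(1,\omega)\rangle}{2L_\pi}.$$
No clipping occurs, because $\|K\|\le L_\pi$ and $\|(1,\omega)\|\le2$. From an even time to the next time, $\omega$ changes only by the addition of $\eta\mathbf e_j$ to its first block. So if $\pi$ acts at both times, then at the second one $\alpha-h=\eta K_{j+1}/(2L_\pi)$, and $u_j^+=\theta_j$. This holds from every configuration. Any stage played entirely by $\pi$ therefore has input $\theta$.

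**Step 4: The four properties.** Start from any state $s$ at a time $t<6n$, take any action $a$, and then follow $\pi$. Let $\bar u$ be the buffer at the end of the current stage. It is a function of $(s,a,K)$ that does not involve $v$, since it is computed before the next update $G_i$. By Step 3, all later stages have input $\theta$, so
$$Q^\pi(s,a)=\kappa\gamma^{-t}q_i^\theta(z,P\bar u). \tag{8}$$
At times $t\ge6n$, we have $Q^\pi=0$.

The return of any action sequence is $\kappa$ times the total payoff of its three inputs. Lemma 4.3(b) and (d) thus give part 1.

By (8) and Lemma 4.3(b), $Q^\pi$ depends on $v$ only through $f_v(\theta)$. The trajectory of $\pi$ is determined by $K$ and the three memories, which are given in Lemma 4.3(c). This proves part 2. Part 3 follows from (8) and Lemma 4.3(c).

For part 4, take the actions so small that no clipping or projection is active. Given the earlier actions, each newly written buffer entry is a nonconstant affine function of a fresh action. The first two inputs therefore have a joint density, and we conclude as in Setting A.

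**Step 5: Lipschitz constants at equal times.** Consider two state-action pairs at the same time $t<6n$, and let $D=\|\Delta\xi\|+\mu^{-t}|\Delta a|$. By (6),
$$D\le\frac{\mu^{-t}}{1-3\eta}\,(\|\Delta s\|+|\Delta a|). \tag{9}$$
Where $\alpha$ is not clipped, its partial derivatives in $a$ and in $\eta h$ are bounded by $\mu^{-t}/\beta$ and $2$, respectively. Hence $|\Delta\alpha|\le2D/\beta$.

Each entry of $\xi^+$ is copied from $\xi$, is constant given $t$, or is newly written. The copied entries together differ by at most $D$. A new register or buffer entry satisfies
$$\eta|\Delta h^+|\le\frac{2\eta D}\beta,\qquad\eta^3|\Delta u_j^+|\le2\eta^2\big(|\Delta\alpha|+|\Delta h|\big)\le\frac{6\eta D}\beta,$$
and only one of the two is written with a nonconstant value at a given step. In particular $\eta^3\|\Delta u^+\|\le2D$, so
$$\|\Delta z\|+\|\Delta u^+\|\le3\eta^{-3-i}D. \tag{10}$$
By Lemma 4.3(a) and (10), a new memory block satisfies $\eta^{4+i}\|\Delta z^+\|\le12\eta D$. Altogether, $\|\Delta\xi^+\|\le(1+18\eta/\beta)D$. By (6) and (9), the dynamics have Lipschitz constant at most
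$$\mu\,\frac{(1+3\eta)(1+18\eta/\beta)}{1-3\eta}\le\mu(1+\delta)\le L_p .$$
For the reward, (10) gives $|\Delta r|\le12\kappa\gamma^{-t}\eta^{-5}D$. By (9), its Lipschitz constant is at most $13\kappa(\gamma\mu)^{-6n}\eta^{-5}=L_r$. At a time $t\ge6n$, both maps are constant.

**Step 6: Lipschitz constants at different times.** Let $t<t'$. Applying (7) to the two states and to their successors gives
$$\frac{\|\Delta s^+\|}{\|\Delta s\|}\le\mu\,\frac{1+0.16\,\delta}{1-0.16\,\delta}\le\mu(1+\delta)\le L_p .$$
If $t\ge6n$, both rewards vanish. Otherwise $|\Delta r|\le4\kappa\gamma^{-6n}$ and $\|\Delta s\|\ge\delta\mu^{6n}/2$. Their ratio is at most $8L_r\eta^5/(13\delta)\le L_r$. $\square$

### A.5 Proofs of the Lower Bounds

**Proof of Corollary 4.4.** Fix the learner's randomness. By Theorem 4.2, we may assume that it sees only $T$ adaptive linear measurements of $v$. We may take their directions $b_1,\dots,b_T$ to be orthonormal, by orthogonalizing and granting a fresh direction whenever a query is redundant.

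Let $v_j^\perp$ be the component of $v$ orthogonal to $b_1,\dots,b_j$. By rotation invariance and induction, given the first $j$ answers, $v_j^\perp$ is uniform on a centered sphere in a subspace of dimension $n-j$. The next measurement removes, in expectation, a fraction $1/(n-j)$ of its squared norm. Hence $\mathbb E\|v-v_T^\perp\|^2=T/n$, and $v_T^\perp$ has conditional mean zero. Every $b\in B^n$ computed from the answers thus satisfies
$$\mathbb E\langle b,v\rangle\le\mathbb E\|v-v_T^\perp\|\le\sqrt{T/n}.$$
The gradient $\nabla J$ is a positive multiple of $v$, padded with zeros in Setting B, and the optimal return is $\kappa$. Both the cosine and $J(\widehat\pi)/\kappa$ therefore have the form $\langle b,v\rangle$. $\square$

**Proof of Corollary 4.5.** Let $\mathcal V\subset B^n$ be a maximal set with pairwise distances at least $1/2$. A volume comparison gives $|\mathcal V|\ge2^n$. Define
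$$\psi(u)=\max\{1-\|u\|^2,0\}^2,\qquad f_v(\theta)=\frac1{128}\Big(\psi\big(4(\theta-v)\big)+\frac{\theta_1}8\Big).$$
The gradient of $\psi$ is bounded by $2$ and is $8$-Lipschitz, so Assumption 4.1 holds.

The open balls $U_v$ of radius $1/4$ around the points $v$ are disjoint. Outside $U_v$ we have $f_v=\theta_1/1024$, while $\max f_v\ge7/1024$. A successful output must therefore lie in $U_v$.

By opacity, we may assume that the learner sees only values of $f_v$. Fix its randomness and answer every query by $\theta_1/1024$. Its queries and output then meet at most $T+1$ of the balls. For every other $v$, the true run is identical and fails. This proves the probability bound.

Finally, $f_v$ is a nonconstant polynomial both inside and outside $U_v$, so its level sets have measure zero. Part 4 of Theorem 4.2 recovers $v$, and hence an optimal policy. $\square$

### A.6 Proofs of the Extensions

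**Proof of Proposition 4.6.** Place the memories in $C(B^n)$ with the supremum norm, identifying numbers with constant functions. Let $\mathcal Z_2$ be the set of $3$-Lipschitz functions $B^n\to[-2,2]$, which is compact by the Arzelà–Ascoli theorem. For an objective $f$, keep $G_0,R_0,R_1$ and set
$$G_1(y,u)=\sigma\big(f(\cdot)-y,\ 2\|\cdot-u\|\big)\in\mathcal Z_2,\qquad R_2(z,u)=z(u).$$
Both maps are $3$-Lipschitz. The formulas of Lemma 4.3(b) hold by definition, and (d) follows as before. Since $f$ is $1$-Lipschitz, $G_1(f(\theta),\theta)=0$, so (c) holds with last memory $0$. The proof of parts 1–3 in Section A.3 now applies unchanged in $\mathbb R\times C(B^n)$, with the norm $\|(c,z)\|=(c^2+\|z\|_\infty^2)^{1/2}$. $\square$

**Proof of Proposition 4.7.** For linear objectives, all the stage maps except $R_2$ are polynomials. Extend $R_2$ to $\mathbb R^{n+k+1}\times\mathbb R^n$ as a $4$-Lipschitz function with values in $[-2,2]$, using McShane's extension and truncation. For $\tau>0$, apply $\sigma(\cdot,4\tau)$ to its values. Then convolve with a smooth probability density supported within distance $\tau$ of the origin, in the sum metric.

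The result is smooth, $4$-Lipschitz, bounded by $2$ and within $8\tau$ of $R_2$. It vanishes wherever $R_2$ did, because the thresholded function vanishes within distance $\tau$ of each such point. Use it in place of $R_2$ in Section A.3. The stages lie in distinct parallel hyperplanes, so smooth cutoffs in the first coordinate combine their maps into global $C^\infty$ maps.

The Lipschitz bounds on $\mathcal S\times\mathcal A$, and the trajectories and returns of $\Pi$, are unchanged. Each $Q^\pi$ changes by at most $8\kappa\gamma^{-2}\tau$, which is at most $\varepsilon$ for small $\tau$. The exact oracle of the original family is therefore an $\varepsilon$-accurate oracle for the new one, and Corollary 4.4 applies to it. $\square$
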